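\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\im}{Im}

\title{A Comparison Proof of the Optimality of Bearing-Only\\
Collision Avoidance Against an Agile Hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main result of Molloy, Perez, and Williams on collision avoidance between a constant-speed, turn-limited aircraft and an agile hazard that are initially closing in three dimensions.
Turning away at the maximum rate until the hazard is directly behind maximises the worst-case miss-distance and, when collision can be forced, the worst-case time to collision.
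The proof compares an arbitrary encounter with two explicit ones, in which the hazard respectively stands still and flies straight.
It covers all speed ratios together and uses no Hamilton--Jacobi--Isaacs equation, costates, or singular arcs.
\end{abstract}

\section{Introduction}

An unmanned aircraft that detects a hazard with a camera or an acoustic sensor may have to manoeuvre before it knows the hazard's range or velocity.
Molloy, Perez, and Williams \cite{MPW} found that this missing information costs nothing in the worst case if the hazard is agile, that is, able to change direction instantaneously.
The aircraft can do no better than to turn away as hard as possible until the hazard is directly behind it.
In this paper, we seek a short and complete proof of their result.

\subsection{Motivation}

The derivation in \cite{MPW} follows the method of Isaacs \cite{Isaacs}.
It reduces the game to a plane through the Hamilton--Jacobi--Isaacs (HJI) equation, as in \cite{Miloh}, and integrates the costate and state equations backwards in time.
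It then finds the terminal controls from the derivative of a switching function and searches for singular arcs.
These steps presuppose a piecewise smooth value function, and a plot is used to see that the resulting trajectories fill the game space.
The claim that the strategy delays collision with a faster hazard for as long as possible rests on a separate argument about the instantaneous range rate.
A direct proof should avoid these steps and explain why the strategy needs neither the range nor the hazard's speed.

\subsection{Related Work}

The miss-distance criterion goes back to Merz \cite{Merz}.
Exarchos, Tsiotras, and Pachter \cite{ETP} solved the planar capture game between an agile pursuer and a turn-limited evader, and the turn-away rule already appears in their solution.
Scott and Leonard \cite{SL} derived planar time-optimal strategies for evaders with turning constraints.
Braun, Molloy, and Shames \cite{BMS} applied Isaacs' method to a planar surveillance game with the kinematics of \cite{ETP}.

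The work closest to our viewpoint is that of Braun, Coutinho, Molloy, and Shames \cite{BCMS}.
For an evader at least twice as fast as its pursuer, they express the optimal range in the surveillance game as the range from a stationary pursuer less the distance that the pursuer has flown.
They take optimality from \cite{BMS}.
We use the same expression, but prove directly that it bounds every encounter flown with the bearing-only strategy.

Our tools are classical.
Proposition~\ref{prop:aircraft} is a non-expansion estimate of the kind familiar for monotone flows \cite{Brezis}.
Proposition~\ref{prop:hazard} uses the scalar comparison principle to keep the state on one side of a curve, in the spirit of Isaacs' barriers and the stable bridges of Krasovskii and Subbotin \cite{KS}.
No result from the theory of differential games is assumed.

\subsection{Contributions}

The contribution of this paper is a proof of the result of \cite{MPW} from two observations:
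\begin{enumerate}
\item The bearing-only turn rate is a nonincreasing function of the bearing. As a result, a moving hazard gains on a stationary one by at most the distance it flies.
\item The aircraft's control enters only the bearing equation. As a result, when the hazard's steering is scheduled by range and bearing, turning less hard can only leave the aircraft with a smaller bearing at each range.
\end{enumerate}
The two resulting bounds meet when the hazard flies straight.
The optimal aircraft strategy, the straight hazard path, and the terminal bearing are all those found in \cite{MPW}.

Section~\ref{sec:problem} formulates the game, and Sec.~\ref{sec:solution} solves it.
Section~\ref{sec:further} records a formula for the miss-distance and other supplementary facts, and Sec.~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

We choose units in which the aircraft's speed and maximum turn rate are both $1$, and write $v\ge0$ for the hazard's speed in these units.

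\subsection{Three-Dimensional Equations of Motion}

The aircraft's velocity $\bm V_a(t)\in\mathbb R^3$ is a Lipschitz unit vector with $\|\dot{\bm V}_a\|\le1$.
The hazard's velocity $\bm V_h(t)$ is measurable with $\|\bm V_h\|\le v$.
In \cite{MPW} its speed is exactly $v$; our optimal hazard flies at this speed, so the results hold under either convention.
The line-of-sight vector from aircraft to hazard satisfies $\dot{\bm R}=\bm V_h-\bm V_a$.
Let $r=\|\bm R\|$ be the range, let $\bm n=\bm R/r$, and define the bearing $\theta\in[0,\pi]$ by $\cos\theta=\langle\bm V_a,\bm n\rangle$.
An \emph{encounter} is any such motion from a given initial configuration, stopped if $r$ reaches zero.
Both $r$ and $\theta$ are locally Lipschitz while $r>0$, and statements about controls and derivatives are meant for almost every $t$.

For $0<\theta<\pi$, the vector $\bm k=(\bm n\cos\theta-\bm V_a)/\sin\theta$ is a unit normal to $\bm n$. Put
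\[
u=-\langle\dot{\bm V}_a,\bm n\rangle/\sin\theta,\qquad
w_r=\langle\bm V_h,\bm n\rangle,\qquad
w_\theta=\langle\bm V_h,\bm k\rangle .
\]
Differentiating $r$ and $\cos\theta$, and recalling that $\dot{\bm V}_a\perp\bm V_a$, gives
\begin{equation}
\label{eq:polar}
\dot r=-\cos\theta+w_r,\qquad
\dot\theta=u+\frac{\sin\theta+w_\theta}{r},\qquad
|u|\le1,\qquad w_r^2+w_\theta^2\le v^2 .
\end{equation}
At almost every time with $\theta\in\{0,\pi\}$ we have $\dot\theta=0$ and $\dot{\bm V}_a=\pm\dot{\bm n}=\pm\bm V_h^\perp/r$, where $\bm V_h^\perp=\bm V_h-w_r\bm n$.
Thus \eqref{eq:polar} holds there too, with $u=\|\dot{\bm V}_a\|$ and $w_\theta=-\|\bm V_h^\perp\|$.

\subsection{Differential Game Formulation and the Bearing-Only Strategy}

As in \cite{MPW}, we consider initial states $(r_0,\theta_0)$ at which the range rate can be negative, so that
\begin{equation}
\label{eq:closing}
r_0>0,\qquad \cos\theta_0>-v .
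\end{equation}
The aircraft maximises the miss-distance and the hazard minimises it.
The miss-distance may be read either as $\inf_t r(t)$ or, as in \cite{MPW}, as the range when it first stops decreasing.
We treat both readings.
When collision can be forced, we also consider the time to collision as the payoff.

The \emph{bearing-only strategy} is
\begin{equation}
\label{eq:law}
u=1\quad\text{whenever }\theta<\pi .
\end{equation}
This is a maximum-rate turn away from the hazard in the plane of $\bm V_a$ and $\bm R$, or in any direction if $\theta=0$.
At $\theta=\pi$ the strategy of \cite{MPW} is to fly straight.
We allow any control there, which also covers the rapid switching that may be needed to hold the hazard behind.
A feedback strategy \emph{guarantees} a bound if the bound holds in every encounter in which that strategy is followed.

\section{Differential Game Solution}
\label{sec:solution}

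In this section, we obtain a candidate miss-distance $J$ and terminal time $T$ from the encounter with a stationary hazard.
We then show that each player can guarantee them.

\subsection{Reduction to a Half-Plane}

For any three-dimensional encounter, put $z=re^{i\theta}$. Equation~\eqref{eq:polar} becomes
\begin{equation}
\label{eq:z}
\dot z=-1+iuz+(w_r+iw_\theta)e^{i\theta}.
\end{equation}

Hats will denote the \emph{stationary encounter}, in which the hazard stays at its initial position.
The aircraft turns in a fixed plane with $\hat u=1$ until $\hat\theta=\pi$, and then flies straight with $\hat u=0$.
During the turn, \eqref{eq:z} gives
\begin{equation}
\label{eq:circle}
\hat z(t)+i=e^{it}(z_0+i).
\end{equation}
Since $|z_0+i|>1$, we have $\hat r>0$.
By \eqref{eq:polar}, $\hat\theta$ increases at rate at least $1$ during the turn, so the turn ends.
The function
\[
f(t)=\hat r(t)-vt,\qquad \dot f=-\cos\hat\theta-v,
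\]
is therefore convex, with $\dot f(0)<0$ and with $\dot f=1-v$ eventually. Define
\begin{equation}
\label{eq:TJ}
T=\min\{t>0: f(t)=0\ \text{or}\ \dot f(t)=0\},\qquad J=f(T)\ge0 .
\end{equation}
On $[0,T)$ we have $f>J$ and $\cos\hat\theta>-v$.
If $J>0$, then $\cos\hat\theta(T)=-v$ and $f\ge J$ at all times.
If $v>1$, then $J=0$.

\subsection{The Aircraft's Guarantee}

\begin{proposition}
\label{prop:aircraft}
If the aircraft follows \eqref{eq:law}, then $r(t)\ge f(t)$ throughout the encounter.
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:z} for $\hat z$ from \eqref{eq:z} for $z$, and taking the real inner product with $z-\hat z$, gives
\[
\frac12\frac{d}{dt}|z-\hat z|^2\le(u-\hat u)\,r\hat r\sin(\theta-\hat\theta)+v|z-\hat z| .
\]
If $\theta<\hat\theta$ then $u=1\ge\hat u$, and if $\hat\theta<\theta$ then $\hat u=1\ge u$.
The first term on the right is thus never positive.
Hence $|z-\hat z|\le vt$, and so $r\ge\hat r-vt$.
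\end{proof}

\subsection{Optimal Planar Trajectories}

Stars will denote the \emph{straight-line encounter} on $[0,T]$.
The aircraft flies the same path as in the stationary encounter, and the hazard flies at speed $v$ straight towards the point that the aircraft occupies at time $T$.
Let $\sigma\le T$ be the time spent turning.
We check that the range decreases to $J$ and that the hazard stays on the side from which the aircraft is turning away.

\begin{proposition}
\label{prop:straight}
In the straight-line encounter, $\dot r^*<0$ on $[0,T)$ and $r^*(T)=J$.
The bearing satisfies $0<\theta^*<\pi$ on $(0,\sigma)$ and $\theta^*=\pi$ on $[\sigma,T)$.
The hazard's control is $w_r+iw_\theta=-ve^{i\lambda}$, where the lead angle $\lambda\colon[0,T)\to[0,\pi/2)$ is continuous and vanishes on $[\sigma,T)$.
\end{proposition}

\begin{proof}
Use the aircraft's complex coordinates in the plane of the turn, in which the hazard's starting point is $\hat z(t)$.
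Directions fixed in space rotate at rate $\hat u$ in these coordinates, so the hazard's position is
\begin{equation}
\label{eq:star}
z^*(t)=\hat z(t)-vte^{i\psi(t)},\qquad \psi(t)=\hat\theta(T)-\max\{\sigma-t,0\}.
\end{equation}
Since $\hat\theta(T)=\hat\theta(\sigma)\ge\sigma$, we have $0\le\psi\le\pi$.
We also have $\cos\psi>-v$ on $[0,T)$, because $\psi<\hat\theta(T)$ before time $\sigma$ and $\psi=\hat\theta$ afterwards.
By \eqref{eq:z}, the function $z^*e^{-i\psi}$ has derivative $-(v+e^{-i\psi})$, and it equals $J$ at time $T$. Thus
\[
z^*(t)e^{-i\psi(t)}=J+\int_t^T\bigl(v+e^{-i\psi(s)}\bigr)\,ds .
\]
For $t<T$, both this number and the integrand have positive real part and nonpositive imaginary part.
Their inner product is therefore positive, which gives $\dot r^*<0$.
Moreover, the number equals $r^*e^{-i\lambda}$ with $0\le\lambda<\pi/2$, and $\lambda=0$ on $[\sigma,T)$, where $\psi=\pi$.

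Now $z^*=r^*e^{i(\psi-\lambda)}$ and the hazard's velocity is $-ve^{i\psi}$, so it remains only to show that $\im z^*>0$ for $0<t<\sigma$.
Put $\tau=\sigma-t$ and $x=\im\hat z\ge0$. By \eqref{eq:circle},
\[
x=\hat r(\sigma)\sin\psi-(1-\cos\tau),\qquad \ddot x=-1-x\le-1 .
\]
The second relation makes $x-t\tau/2$ concave on $[0,\sigma]$, so $x\ge t\tau/2$.
Since $f(\sigma)\ge0$, we have $v\le\hat r(\sigma)/\sigma$, and therefore
\[
\im z^*=x-vt\sin\psi\ge\frac{\tau x-t(1-\cos\tau)}{\sigma}
\ge\frac t\sigma\Bigl(\frac{\tau^2}{2}-1+\cos\tau\Bigr)>0 .\qedhere
\]
\end{proof}

\subsection{The Hazard's Guarantee}

Against an arbitrary aircraft, the hazard replays the straight-line encounter with the range as its clock.
For $J<r\le r_0$, let $\Theta(r)$ and $\Lambda(r)$ be the values of $\theta^*$ and $\lambda$ at the time when $r^*=r$, and extend them as constants for $r>r_0$.
While $r>J$, the hazard uses the feedback
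\begin{equation}
\label{eq:hazard}
\bm V_h=-v(\bm n\cos\alpha+\bm k\sin\alpha),\qquad
\alpha=\Lambda(r)\min\Bigl\{1,\frac{\sin\theta}{\sin\Theta(r)}\Bigr\}.
\end{equation}
Here $\alpha=0$ if $\sin\theta=0$, and the minimum is $1$ if $\sin\Theta=0<\sin\theta$.
The minimum serves only to fade out the lead angle where $\bm k$ is undefined.

\begin{proposition}
\label{prop:hazard}
If the hazard follows \eqref{eq:hazard}, then $\dot r<0$ until $r$ reaches $J$, and this happens no later than time $T$.
\end{proposition}

\begin{proof}
Since $0\le\alpha\le\Lambda(r)<\pi/2$, the closing speed satisfies
\begin{equation}
\label{eq:speed}
-\dot r=\cos\theta+v\cos\alpha\ge\cos\theta+v\cos\Lambda(r).
\end{equation}
If $\theta\le\Theta(r)$, the right side is at least $\cos\Theta+v\cos\Lambda$, the positive closing speed of the straight-line encounter at the same range.
It therefore suffices to show that $\theta\le\Theta(r)$ for as long as $r>J$.

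This holds at $t=0$. Suppose that it holds on $[0,t_1]$ with $r(t_1)>J$; we extend it beyond $t_1$.
By \eqref{eq:speed} and continuity, $-\dot r$ stays above a positive constant near $t_1$, so $s=r_0-r$ can serve as the independent variable.
The extension is immediate if $\theta<\Theta$ at $t_1$.
It is also immediate if $\Theta=\pi$ there, since $\Theta$ then equals $\pi$ at all smaller ranges.
Otherwise $\theta=\Theta<\pi$ at $t_1$.
Nearby, wherever $\theta>\Theta$, equation \eqref{eq:polar} and $u\le1$ give
\[
\frac{d\theta}{ds}\le F(r,\theta),\qquad \frac{d\Theta}{ds}=F(r,\Theta),\qquad
\text{where}\quad F(r,\theta)=\frac{1+(\sin\theta-v\sin\alpha)/r}{\cos\theta+v\cos\alpha}.
\]
Near the state at $t_1$, the function $F$ is uniformly Lipschitz in $\theta$ on the side $\theta\ge\Theta(r)$, $r<r_0$.
(If $\Theta=0$ at $t_1$, this is because $\alpha=\Lambda(r)$ on that side.)
The positive part of $\theta-\Theta$ thus starts at zero and has derivative at most a constant times itself.
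It vanishes by Gr\"onwall's inequality.
\end{proof}

\subsection{Optimal Aircraft and Hazard Strategies}

The three propositions combine to give the main result of \cite{MPW}.

\begin{theorem}
Let $v\ge0$, let the initial state satisfy \eqref{eq:closing}, and define $T$ and $J$ by \eqref{eq:TJ}.
\begin{enumerate}
\item[(a)] The bearing-only strategy \eqref{eq:law} and the hazard strategy \eqref{eq:hazard} form a saddle point of the three-dimensional miss-distance game, with value $J$.
\item[(b)] If $J=0$, as is always the case for $v>1$, they also form a saddle point for the time to collision, with value $T$.
\item[(c)] Both strategies are followed in the straight-line encounter, which is planar. If $J>0$, that encounter ends with $\cos\theta=-v$ and $\dot r=0$, and with the hazard pointing at the aircraft.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:aircraft}, the aircraft guarantees $r\ge J$ at all times and $r>J$ before time $T$.
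By Proposition~\ref{prop:hazard}, the hazard guarantees that the range decreases without pause to $J$ by time $T$.
These matching bounds give (a), under either reading of the miss-distance, and (b).

By Proposition~\ref{prop:straight}, the straight-line encounter has $u=1$ while $\theta^*<\pi$, and $\alpha=\lambda$ for $0<t<T$.
Both strategies are therefore followed.
By \eqref{eq:star}, the hazard ends at $Je^{i\hat\theta(T)}$ with velocity $-ve^{i\hat\theta(T)}$.
When $J>0$ we have $\cos\hat\theta(T)=-v$, and (c) follows from \eqref{eq:polar}.
\end{proof}

\section{Further Properties of the Game Solution}
\label{sec:further}

The facts in this section are not used in the proof above.

\subsection{The Miss-Distance and States Leading to Collision}

Let $v\le1$ and $d=|z_0+i|=(r_0^2+2r_0\sin\theta_0+1)^{1/2}$.
At the first time $T_1$ with $\cos\hat\theta=-v$, we have $\hat z+i=e^{i\hat\theta}\bigl(\hat r+\sqrt{1-v^2}-iv\bigr)$.
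Comparing arguments and moduli with \eqref{eq:circle} gives
\begin{align*}
T_1&=\arccos(-v)-\arcsin\frac vd-\arccos\frac{r_0\cos\theta_0}{d},\\
J&=\max\Bigl\{0,\ \sqrt{d^2-v^2}-\sqrt{1-v^2}-vT_1\Bigr\}.
\end{align*}
The hazard can force the range below a threshold $\rho>0$ exactly when $J<\rho$.
The barrier discussed in \cite{MPW,ETP} is thus the level set $J=\rho$.

\subsection{Stationary Hazards and Hazards with Finite Turn Rates}

If $\bm V_h$ is Lipschitz, then differentiating $\dot r=\langle\dot{\bm R},\bm n\rangle$ gives
\[
\ddot r=\frac{\|\dot{\bm R}\|^2-\dot r^2}{r}+\langle\dot{\bm V}_h,\bm n\rangle+u\sin\theta .
\]
The aircraft's control appears only in the last term, which \eqref{eq:law} maximises.
This recovers, in three dimensions, the two propositions of \cite{MPW} on the instantaneous range acceleration.

\subsection{Existence of Encounters}

Finally, we confirm that neither guarantee is vacuous, a point not considered in \cite{MPW}.
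The argument for the aircraft adapts an idea of Bressan, Cellina, and Colombo \cite{BCC}.

\begin{proposition}
The strategy \eqref{eq:hazard} can be followed until $r=J$ against any given aircraft path.
The strategy \eqref{eq:law}, with its free choice of control at $\theta=\pi$, can be followed against any given hazard path.
\end{proposition}

\begin{proof}
The feedback \eqref{eq:hazard} is bounded.
It is continuous in $(\bm R,\bm V_a)$ for $J<r<r_0$, and for all $r>J$ if $\theta_0>0$, because $\Lambda=0$ where $\Theta=\pi$.
Peano's theorem therefore applies, except at the initial instant when $\theta_0=0$.
In that case let the hazard use $\alpha=0$ on $[0,\varepsilon]$ and \eqref{eq:hazard} afterwards.
These motions satisfy $\dot r\le-\cos\theta\le-1/2$ on an initial interval independent of $\varepsilon$.
A uniform subsequential limit as $\varepsilon\to0$ thus enters $r<r_0$ at once and follows \eqref{eq:hazard}.

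For the aircraft, put $y=\langle\bm R,\bm V_a\rangle$, $\bm X=\bm R-y\bm V_a$, and $\bm U=-\dot{\bm V}_a$, so that
\begin{equation}
\label{eq:X}
\langle\bm U,\dot{\bm X}\rangle=\langle\bm U,\bm V_h\rangle+y\|\bm U\|^2 .
\end{equation}
At each multiple of $\varepsilon$, choose a unit vector $\bm N\perp\bm V_a$ with $\langle\bm N,\bm X\rangle=\|\bm X\|$, and fly for time $\varepsilon$ along the unit circle that starts with $\bm U=\bm N$.
Over this step, $\|\bm X\|$ increases by at least
\[
\int\langle\bm N,\dot{\bm X}\rangle\,dt=\int\bigl(\langle\bm U,\bm V_h\rangle+y\bigr)\,dt+O(\varepsilon^2).
\]
As $\varepsilon\to0$ along a subsequence, $\bm V_a$ converges uniformly and $\bm U$ weakly on bounded intervals.
The limit has $\bm U=\bm X/\|\bm X\|$, and hence $u=1$, wherever $\bm X\ne0$.
It also satisfies $\frac{d}{dt}\|\bm X\|\ge\langle\bm U,\bm V_h\rangle+y$.
At almost every time with $\theta=0$, the derivatives of $\bm X$ and $\|\bm X\|$ vanish, so \eqref{eq:X} gives $y\|\bm U\|^2\ge y>0$.
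Thus $u=1$ there as well.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The optimality of the bearing-only strategy against an agile hazard follows from two differential inequalities.
The aircraft can hold the range at or above the range from a stationary hazard less $vt$.
The hazard can enforce the resulting miss-distance, or collision time, by replaying a straight-line encounter as a function of range.
The aircraft's inequality uses only the ordering of two bearings, which explains why its strategy needs neither the range nor the hazard's speed.
Noisy bearings, limited fields of view, and multiple hazards are not treated here.

\end{document}
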